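# The Limit of Regularized Smoothing for Fully Parameterized Convex Problems: Generic Recovery of All Solutions and a Sharp Threshold for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Tikhonov-regularized log-barrier smoothing of Borges, Sagastizábal and Solodov for convex programs whose $C^2$ data depend arbitrarily on a parameter $x\in\mathbb R^n$. The equality constraints are independent, and we consider parameters at which the Slater condition holds and the solution set is nonempty and bounded. For almost every constant perturbation of the cost vector and right-hand sides, two statements hold at all such parameters simultaneously. The graphs of the single-valued smoothed solutions converge to the entire graph of the primal-dual solution mapping. Moreover, the penalized value function is gradient consistent with the possibly nonconvex value function. Both statements can fail without the perturbation. We then ask whether all solutions are also recovered by every other continuous approximation, including those built from inexact data. For $C^r$ data, $r\ge2$, this holds for almost every perturbation if $n\le 2r$. For each $n>2r$ there is a parametric linear program for which it fails on an open set of perturbations. Applications are given to two-stage stochastic and bilevel programs.

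**Keywords** Smoothing Techniques, Graphical Convergence, Gradient Consistency, Generic Properties, Two-Stage Stochastic Programming, Bilevel Programming.

**AMS** 90C31 90C15 49J53 58K05.

## 1 Introduction and motivation

This paper determines what the smoothing method of [BSS21] converges to on a typical problem. The method applies to convex programs that depend smoothly, but otherwise arbitrarily, on a parameter $x\in\mathbb R^n$. It adds a logarithmic barrier and a Tikhonov term, both weighted by $\varepsilon>0$. This produces a smooth solution $y^\varepsilon(x)$, smooth multipliers, and a smooth penalized value $w^\varepsilon(x)$. The authors of [BSS21] single out as their central question the relation between these objects and the exact, set-valued solution mappings.

Two applications show what is at stake. The first is the two-stage stochastic program

$$\min_{x\in X}\ f_0(x):=\mathcal R\big(x,v_1(x),\dots,v_J(x)\big).\tag{1}$$

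Here $v_j$ is the recourse function of scenario $j$, and $\mathcal R$ is a $C^1$ function, such as a first-stage cost plus a mean-variance criterion. A solver applied to the smoothed problem returns stationary points. To conclude that their limits are stationary for (1), one needs *gradient consistency* [Che12]. In [BSS21, Lemma 3] this property is proved only when the value function and $w^\varepsilon$ are convex.

The second application is the optimistic bilevel problem

$$\min\ \varphi(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x),\tag{2}$$

where $S(x)$ is the solution set of the convex program. The smoothed problem replaces $S(x)$ by the single point $y^\varepsilon(x)$, which is chosen without regard to $\varphi$. It can therefore be expected to miss the best elements of $S(x)$.

Both difficulties occur for linear programs (Example 1). We show that they are exceptional. Perturb the cost vector and the right-hand sides by a constant vector $t$. Under the blanket assumptions of Section 2.1, and at parameters with a Slater point and a nonempty bounded solution set, we prove the following.

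- For almost every $t$, *every* primal-dual solution at *every* parameter $\bar x$ is a limit of smoothed solutions at parameters tending to $\bar x$ (Theorem 1).
- For almost every $t$, the smoothing of (1) by the functions $w^\varepsilon$ is gradient consistent at every parameter. The classical Lagrangian estimate of the Clarke subdifferential is then an equality (Theorem 3).
- For data of class $C^r$, $r\ge2$, the first conclusion extends to *all* continuous approximations if $n\le2r$. For every $n>2r$ this extension is false (Theorem 2).

For $C^2$ data, the last result gives a threshold at four upper-level variables. If $X$ is a polytope and $n\le4$, then for almost every $t$ the optimal value of (2) is stable under all $C^1$-small errors in the lower-level data that preserve convexity. For $n=5$ it can be unstable for all $t$ in an open set. The number of lower-level variables and constraints plays no role.

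The order of the quantifiers matters. At a fixed parameter, generic perturbations give uniqueness and nondegeneracy [SR79], so by Fubini's theorem they do so at almost every parameter. But nonuniqueness cannot be removed at all parameters. The problem $\min\{(x-c)y:|y|\le1\}$ has a segment of solutions at $x=c$, and with $\varphi=y^2$ the solution of (2) lies exactly there. Our results are about such parameters.

Regarding related work, the Lagrangian upper estimate of the Clarke subdifferential goes back to [GD82]. Equality is classical for max-functions [Cla83], but not when the parameter enters both the objective and the constraints. The decomposition method of [LC24] accordingly works with a superset of the subdifferential. For definable data, [BPT26] shows that Lagrangian gradients form a conservative field, so they are gradients almost everywhere, and that they need not be subgradients elsewhere.

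Regularization of bilevel problems and their instability under data errors are discussed in [Dem02; LM97]. Recent smoothing schemes appear in [SR26; HG26], and [JHHZ26] examines the lower-level regularity conditions that are commonly imposed. Generic parametric programs have traditionally been studied by transversality [JJT86]. Applying Sard's theorem [Sar42] to the optimality system would require $r\ge n+2$, which excludes $C^2$ data even for $n=1$. Theorems 1 and 3 use the Lebesgue density theorem instead. Theorem 2 combines convexity with tools of Morse [Mor39] and Bates [Bat93], and its counterexample adapts constructions of Whitney [Whi35] and Kaufman [Kau79].

Section 2 fixes the setting. Section 3 identifies the limit of the regularized solution mappings. Section 4 collects the technical results behind the threshold, which is established in Section 5. Section 6 returns to problems (1) and (2).

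## 2 The setting and main ingredients

For $x\in\mathbb R^n$ and $t=(c,\beta,u)\in\mathbb R^N:=\mathbb R^{n_y}\times\mathbb R^l\times\mathbb R^m$, consider

$$\begin{array}{ll}\underset{y}{\text{minimize}}& f(x,y)-c^\top y\\ \text{subject to}& A(x)y=b(x)+\beta,\\ & g_i(x,y)+u_i\le0,\quad i=1,\dots,m.\end{array}\tag{3}$$

Its solution set is $S_t(x)$ and its optimal value is $v_t(x)$. The terms "null" and "almost every" refer to Lebesgue measure.

### 2.1 Blanket assumptions

The data $(f,g,A,b)$ always satisfy the following.

1. The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex.
2. All the data are of class $C^r$, for an integer $r\ge2$.
3. The matrix $A(x)$ has full row rank.

Let $D_t$ be the set of $x$ for which (3) has a Slater point and $S_t(x)$ is nonempty and bounded. Remark 1 shows that boundedness is generically implied by the assumptions of [BSS21].

A *data approximation* is a sequence of $C^2$ data that satisfy assumptions 1 and 3 and converge to $(f,g,A,b)$, with their first derivatives, uniformly on compact sets.

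### 2.2 Regularized solution mappings

Fix $\mu>0$. For $\varepsilon>0$, the scheme of [BSS21] is

$$w_t^\varepsilon(x):=\min_{y:\ A(x)y=b(x)+\beta}\ f(x,y)-c^\top y-\varepsilon\sum_{i=1}^m\ln\big(-g_i(x,y)-u_i\big)+\frac{\varepsilon\mu}2\|y\|^2 .$$

For $z=(y,\lambda,\eta)\in\mathbb R^N$, put

$$L(x,z):=f(x,y)+\lambda^\top\big(b(x)-A(x)y\big)+\eta^\top g(x,y),\qquad \Phi:=(\nabla_yL,\,-\nabla_\lambda L,\,-\nabla_\eta L).$$

With slacks $s=-g(x,y)-u$, the optimality conditions read

$$\Phi(x,z)=t+(-\varepsilon\mu y,\,0,\,s),\qquad s\ge0,\quad\eta\ge0,\quad s_i\eta_i=\varepsilon\ \ (i=1,\dots,m).\tag{4}$$

If $\varepsilon>0$ and the Slater condition holds, (4) has a unique solution $z_t^\varepsilon(x)$, and it is $C^1$ in $x$ [BSS21, Proposition 2 and Theorem 1]. Differentiating $w_t^\varepsilon$ and using (4) gives

$$\nabla w_t^\varepsilon(x)=\nabla_xL\big(x,z_t^\varepsilon(x)\big).\tag{5}$$

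For $\varepsilon=0$, (4) is the KKT system of (3). We denote its solution set by $\Sigma_t(x)$. For $x\in D_t$ this is the product of $S_t(x)$ and the convex set of multipliers.

Since $L(x,\cdot)$ is convex-concave on $\{\eta\ge0\}$, the map $\Phi(x,\cdot)$ is monotone there. Adding the normal cone to $\{\eta\ge0\}$ preserves monotonicity. Hence

$$\big\langle t'-t+\Phi(x,z')-\Phi(x',z'),\ z'-z\big\rangle\ge0\qquad\text{for } z\in\Sigma_t(x),\ z'\in\Sigma_{t'}(x').\tag{6}$$

The next lemma is a standard stability statement, in the form we need.

**Lemma 1 (Local Boundedness and Outer Limits)**
*Let $\bar x\in D_t$ and let a data approximation be given. There are a compact neighborhood $U$ of $\bar x$ and numbers $k_0,M$ such that the following holds for $k\ge k_0$, $x\in U$ and $\varepsilon\in[0,1]$. For the $k$-th data the Slater condition holds, (4) is solvable, and all its solutions have norm at most $M$. As $k\to\infty$, $x_k\to x$ in $U$ and $\varepsilon_k\to0$, all cluster points of such solutions lie in $\Sigma_t(x)$.*

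*Proof* Let $\mathring y$ be a Slater point at $\bar x$, and project it onto the affine constraints of the $k$-th problem at $x$. The projections tend to $\mathring y$ as $k\to\infty$ and $x\to\bar x$. So they are eventually Slater points, with slacks at least some $\gamma>0$. In particular (4) is solvable for $\varepsilon>0$.

If $z$ solves (4), then $y$ minimizes the convex function $L(x,\cdot,\lambda,\eta)-c^\top(\cdot)+\frac{\varepsilon\mu}{2}\|\cdot\|^2$, formed with the $k$-th data. Comparison with the Slater point gives a constant $C$ such that

$$f_k(x,y)-c^\top y+\gamma\|\eta\|_1\le C.\tag{7}$$

Suppose that $\|z_k\|\to\infty$ for some solutions with $k\to\infty$ and $x_k\to\bar x$. If $\|y_k\|\to\infty$ along a subsequence, the segments from the Slater points to $y_k$ accumulate on a ray issuing from $\mathring y$. By convexity and (7), this ray is feasible for (3) at $\bar x$, and the objective is bounded above on it. This is impossible, because a convex problem with a nonempty bounded solution set has bounded level sets.

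So $y_k$ is bounded. Then $\eta_k$ is bounded by (7), and $\lambda_k$ is bounded by the first block of (4) and the rank assumption. This contradiction yields $U$, $k_0$ and $M$. Solvability for $\varepsilon=0$ and the last assertion follow by taking limits in (4). □

Taking the constant data approximation shows that $D_t$ is open, and that $\Sigma_t$ is locally bounded and outer semicontinuous on it. The slacks are bounded and satisfy $s_i\ge\varepsilon/M$, so we also have

$$w_t^\varepsilon(x)\to v_t(\bar x)\qquad\text{as }\varepsilon\searrow0,\ x\to\bar x\in D_t.\tag{8}$$

### 2.3 Concepts from set-valued analysis

The Clarke subdifferential $\partial_Cf_0$ of a locally Lipschitz function has nonempty compact convex values and a closed graph [Cla83]. A smoothing $f_0^\varepsilon$ is *gradient consistent* at $\bar x$ if

$$\limsup_{\varepsilon\searrow0,\ x\to\bar x}\nabla f_0^\varepsilon(x)\subset\partial_Cf_0(\bar x),$$

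where the left-hand side is the set of cluster points.

A *continuous approximation* of $\Sigma_t$ on an open set $U\subset D_t$ is a sequence of continuous maps $\zeta_k:U\to\mathbb R^N$ such that

$$\operatorname{dist}\big(\zeta_k(x_k),\Sigma_t(x)\big)\to0\qquad\text{whenever }x_k\to x\in U.$$

Let $\bar x\in D_t$ and $\bar z\in\Sigma_t(\bar x)$. Borrowing a term from fixed point theory [For50], we call $(\bar x,\bar z)$ *essential* if every continuous approximation on a neighborhood of $\bar x$ admits $x_k\to\bar x$ with $\zeta_k(x_k)\to\bar z$.

If a point is not essential, then passing to a subsequence gives a continuous approximation whose graphs all miss a fixed neighborhood of the point. Consequently, the essential points form a relatively closed subset of the graph of $\Sigma_t$ over $D_t$.

*Example 1* Let $n=1$ and $t=0$, and consider

$$\min\ xy_1+y_2\quad\text{s.t.}\quad y_1\ge0,\ \ y_1\le1,\ \ y_2\ge x,\ \ y_2\ge0 .$$

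Here $v_0(x)=x$, and the derivative of $w_0^\varepsilon$ is $y_1+\eta_3$. At $x=0$, system (4) gives $\eta_3=\eta_4\to1/2$ and $y_1=a$, where $1/a-1/(1-a)=\mu a$. Thus $a<1/2$, and the smoothed derivative at $0$ tends to $a+1/2<1$. Gradient consistency fails.

At each fixed $x>0$ the smoothed derivative tends to $1$. Hence, for $a+1/2<\gamma<1$, the functions $w_0^\varepsilon(x)-\gamma x$ have local minimizers converging to $0$, although their limit $(1-\gamma)x$ has no stationary point.

Finally, (4) gives $y_1\le a$ for $x\ge0$, and $\eta_3\le\eta_4$ for $x\le0$. So the KKT point at $x=0$ with $y_1=\eta_3=1$ and $\eta_4=0$ is not a limit of smoothed solutions.

## 3 The limit of the regularized solution mappings

Let $X\subset\mathbb R^n$ be closed, and put $\Gamma_t:=\{(x,z):x\in X,\ z\in\Sigma_t(x)\}$.

### 3.1 Regular perturbations

We call $t$ *regular for $X$* if it has the following two properties.

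**(R1)** For all $(\bar x,\bar z)\in\Gamma_t$, $\theta\in\mathbb R^N$ and $\tau_k\searrow0$, there are $\theta_k\to\theta$ and $(x_k,z_k)\to(\bar x,\bar z)$ with $(x_k,z_k)\in\Gamma_{t+\tau_k\theta_k}$.

**(R2)** The strictly complementary points, those with $s_i+\eta_i>0$ for all $i$, are dense in $\Gamma_t$.

Property (R1) is a substitute for $t$ being a regular value. It asks for no rate in the convergence of $(x_k,z_k)$, and this is why it needs no smoothness.

**Proposition 1 (Regularity Is Generic)**
*Almost every $t$ is regular for $X$.*

*Proof* Let $\{O_j\}$ be a countable base of open sets of $\mathbb R^n\times\mathbb R^N$. The sets $T_j:=\{t:\Gamma_t\cap O_j\ne\emptyset\}$ are $\sigma$-compact. For each $j$, discard the points of $T_j$ that are not Lebesgue density points of $T_j$. This removes a null set.

If $t$ remains and $(\bar x,\bar z)\in\Gamma_t\cap O_j$, then $\operatorname{dist}(t+\tau\theta,T_j)=o(\tau)$. Letting $O_j$ shrink to $(\bar x,\bar z)$ and taking a diagonal sequence gives (R1).

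For (R2), fix $i$ and let $t^{(i)}$ be $t$ without the entry $u_i$. Consider the points $(x,z)\in O_j$ with $x\in X$ and $\eta_i=0$ that satisfy all the KKT conditions except possibly the $i$-th inequality. This set depends only on $t^{(i)}$. Let $m_{ij}(t^{(i)})$ be the infimum of $g_i$ over it. The strict sublevel sets of $m_{ij}$ are $\sigma$-compact, so $m_{ij}$ is a Borel function. By Fubini's theorem, $\{t:-u_i=m_{ij}(t^{(i)})\}$ is null. Discard these sets too.

Suppose that $t$ remains and that a point of $\Gamma_t\cap O_j$ has $\eta_i=s_i=0$. Then $m_{ij}(t^{(i)})<-u_i$, so $\Gamma_t\cap O_j$ contains a point with $s_i>0$. If $O_j$ is small enough, the indices that were strictly complementary stay so. At most $m$ repetitions prove (R2). □

### 3.2 Recovery of all primal-dual solutions

**Theorem 1 (Graphical Convergence of the Smoothing)**
*Let $t$ be regular for $X$, as almost every $t$ is. Then for every $\bar x\in X\cap D_t$, every $\bar z\in\Sigma_t(\bar x)$ and every sequence $\varepsilon_k\searrow0$, there are $x_k\to\bar x$ in $X$ with*

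$$z_t^{\varepsilon_k}(x_k)\to\bar z .$$

*Together with Lemma 1, this says that the graphs of $z_t^\varepsilon$ over $X\cap D_t$ converge to the graph of $\Sigma_t$.*

*Proof* For a given sequence $\varepsilon_k$, the set of pairs $(\bar x,\bar z)$ with the stated property is closed. By (R2), we may therefore assume that $\bar z=(\bar y,\bar\lambda,\bar\eta)$ is strictly complementary. Let $I=\{i:\bar\eta_i>0\}$, so that $\bar s_i>0$ for $i\notin I$.

We choose the direction $\theta=(\theta^y,0,\theta^\eta)$ that imitates the effect of the smoothing at $(\bar x,\bar z)$:

$$\theta^y=-\mu\bar y-\sum_{i\notin I}\frac{\nabla_yg_i(\bar x,\bar y)}{\bar s_i},\qquad \theta^\eta_i=\begin{cases}1/\bar\eta_i,& i\in I,\\ 0,& i\notin I.\end{cases}$$

By (R1), there are $(x_k,z_k)\in\Gamma_{t+\varepsilon_k\theta_k}$ tending to $(\bar x,\bar z)$, with $\theta_k\to\theta$. For large $k$, the constraints in $I$ are active at this point and the other multipliers vanish.

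Define $\hat z_k$ from $z_k$ by replacing each multiplier with $i\notin I$ by

$$\hat\eta_{k,i}:=\frac{\varepsilon_k}{-g_i(x_k,y_k)-u_i}.$$

Then $\hat z_k\to\bar z$, and $\hat\eta_k>0$ for large $k$. The choice of $\theta$ gives, block by block,

$$\Phi(x_k,\hat z_k)=t+\varepsilon_k\big(-\mu y_k,\ 0,\ (1/\hat\eta_{k,i})_i\big)+\varepsilon_ke_k,\qquad e_k\to0 .$$

The point $\tilde z_k:=z_t^{\varepsilon_k}(x_k)$ satisfies the corresponding equation with $e_k=0$. Subtract the two equations, take the inner product with $\tilde z_k-\hat z_k$, use the monotonicity of $\Phi(x_k,\cdot)$, and divide by $\varepsilon_k$. This gives

$$\mu\|\tilde y_k-y_k\|^2+\sum_{i=1}^m\frac{(\tilde\eta_{k,i}-\hat\eta_{k,i})^2}{\tilde\eta_{k,i}\,\hat\eta_{k,i}}\le\|e_k\|\,\|\tilde z_k-\hat z_k\|.$$

By Lemma 1, $\tilde z_k$ is bounded. So the right-hand side tends to zero and the denominators are bounded. Hence $\tilde y_k\to\bar y$ and $\tilde\eta_k\to\bar\eta$. The first block of (4) and the rank assumption then give $\tilde\lambda_k\to\bar\lambda$. □

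Exposed solutions can be isolated without any smoothing.

**Proposition 2 (Isolation of Exposed Solutions)**
*Let $t$ be regular for $X$, let $\bar x\in X\cap D_t$, and let $\bar z$ be an exposed point of $\Sigma_t(\bar x)$. Then there are $x_k\to\bar x$ in $X$ with $\sup\{\|z-\bar z\|:z\in\Sigma_t(x_k)\}\to0$.*

*Proof* Choose $\theta$ so that $\bar z$ is the only minimizer of $\theta^\top z$ on $\Sigma_t(\bar x)$, and take the sequences given by (R1). By (6) with $x=x'=x_k$,

$$\theta_k^\top z\le\theta_k^\top z_k\qquad\text{for all }z\in\Sigma_t(x_k).\tag{9}$$

These points $z$ are bounded, and their cluster points lie in $\Sigma_t(\bar x)$. By (9), each cluster point equals $\bar z$. □

*Remark 1* Unbounded solution sets are allowed in [BSS21], under their condition (14). It requires that for all $x$ near $\bar x$ there is a solution of norm at most some $K$. If $t$ is regular for $\mathbb R^n$ and the Slater condition holds at $\bar x$, this already implies $\bar x\in D_t$. Indeed, the multipliers of those solutions are bounded, as in the proof of Lemma 1. Given any $\bar y\in S_t(\bar x)$, apply (R1) with $\theta=(-\bar y,0,0)$. Taking limits in (9) yields a point $y$ with $\|y\|\le K$ and $\bar y^\top y\ge\|\bar y\|^2$. Thus $\|\bar y\|\le K$.

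## 4 Technical results

The proof of Theorem 1 uses the exact form of the scheme. Arbitrary continuous approximations require a topological argument.

For $x\in D_t$ and $z\in\Sigma_t(x)$, let $E$ be the linear subspace parallel to the affine hull of $\Sigma_t(x)$. Define the *defect* of $(x,z)$ as

$$\dim\{e\in E:\ e^\top\partial_x\Phi(x,z)=0\}.$$

Transversality would require the defect to be zero. We first show that a defect of one is harmless.

**Lemma 2 (A Criterion for Essential Solutions)**
*Let $t$ be regular for $\mathbb R^n$, let $\bar x\in D_t$, and let $\bar z\in\Sigma_t(\bar x)$. If the defect of $(\bar x,\bar z)$ is at most one, then $(\bar x,\bar z)$ is essential.*

*Proof* If $E=\{0\}$, take $x_k=\bar x$. Otherwise, let $P$ be the orthogonal projection onto $E$ and let $R=P\,\partial_x\Phi(\bar x,\bar z)$. The range of $R$ has codimension at most one in $E$. So there are a unit vector $e\in E$ and a linear map $Q:E\cap e^\perp\to\mathbb R^n$ with $RQa=a$ for all $a$.

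Suppose the point is not essential. Then there are $\delta>0$ and a continuous approximation with $\|\zeta_k(x)-\bar z\|\ge2\delta$ for all $k$ and all $x$ near $\bar x$.

By (R1) there are sequences $\tau\searrow0$, $\theta^\pm\to\pm e$ and $(x^\pm,z^\pm)\to(\bar x,\bar z)$ with $z^\pm\in\Sigma_{t+\tau\theta^\pm}(x^\pm)$. We omit their index. Put $\rho=\tau+\|x^+-x^-\|$, and define a cylinder in $E$ and a map on it by

$$K=\{h=\alpha\tau e+a:\ |\alpha|\le1,\ a\in E\cap e^\perp,\ \|a\|\le\rho\},\qquad \xi(h)=\tfrac{1+\alpha}2x^++\tfrac{1-\alpha}2x^-+Qa .$$

Below, $o(1)$ is uniform in $h\in K$ and $z\in\Sigma_t(\xi(h))$. By Lemma 1, such points $z$ are bounded and satisfy $z-z^\pm=P(z-\bar z)+o(1)$. Since $\Phi$ is $C^1$, inequality (6) gives

$$\big\langle\pm\tau e+R(\xi(h)-x^\pm),\ z-\bar z\big\rangle\le o(1)\big(\tau+\|\xi(h)-x^\pm\|\big).$$

Averaging these two inequalities with weights $(1\pm\alpha)/2$, we obtain

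$$\langle h,z-\bar z\rangle\le o(1)\big(\tau+\|a\|+(1-\alpha^2)\rho\big).$$

On the relative boundary $\partial K$ we have $|\alpha|=1$ or $\|a\|=\rho$, and in both cases the last bracket is at most $3\|h\|$. We can therefore fix the omitted index so that, for all $z\in\Sigma_t(\xi(h))$,

$$\|(I-P)(z-\bar z)\|<\delta\quad(h\in K),\qquad \langle h,z-\bar z\rangle<\delta\|h\|\quad(h\in\partial K).\tag{10}$$

By compactness, (10) also holds with $z=\zeta_k(\xi(h))$ when $k$ is large. Then the continuous map $\psi(h):=P(\zeta_k(\xi(h))-\bar z)$ has norm greater than $\delta$ on $K$.

Send each $h\in K$ to the point where the ray from $0$ through $\psi(h)$ meets $\partial K$. By Brouwer's theorem this map has a fixed point $h\in\partial K$. There $\langle h,\psi(h)\rangle=\|h\|\,\|\psi(h)\|>\delta\|h\|$, contradicting (10). □

To exclude larger defects we use the following theorem of Morse [Mor39]; see also [Sar42].

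**Morse's decomposition.** *Let $Z\subset\mathbb R^d$ and let $k\ge1$ be an integer. Then $Z$ is a countable union of sets $Z_i$ with the following property. If $\psi$ is $C^k$ near $Z$ and $\nabla\psi=0$ on $Z$, then $\psi(q)-\psi(p)=o(\|q-p\|^k)$ as $q\to p$ within $Z_i$, for each $p\in Z_i$.*

We also need two covering facts. The second uses the density argument of [Bat93].

**Lemma 3 (Null Images)**
*Let $Z\subset\mathbb R^d$ and $\psi:Z\to\mathbb R^\kappa$. The set $\psi(Z)$ is null in each of the following cases.*

*(i) For each $p\in Z$, the outer measure of $\psi(Z\cap B(p,\delta))$ is $o(\delta^d)$ as $\delta\searrow0$.*

*(ii) $d\le2\kappa$, and for each $p\in Z$ we have $\psi(q)-\psi(p)=O(\|q-p\|^2)$ as $q\to p$ in $Z$.*

*Proof* (i) We may assume that $Z$ is bounded. Given $\gamma>0$, choose $\delta_p\le1$ so that $\psi(Z\cap B(p,5\delta_p))$ has outer measure at most $\gamma\delta_p^d$. By Vitali's lemma, some disjoint balls $B(p,\delta_p)$ have fivefold enlargements that cover $Z$. So $\psi(Z)$ has outer measure $O(\gamma)$.

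(ii) Split $Z$ into countably many bounded pieces on each of which $\|\psi(q)-\psi(p)\|\le C\|q-p\|^2$ for all pairs, and extend $\psi$ to their closures. We may thus assume that $Z$ is compact and satisfies this inequality.

Let $p$ be a density point of $Z$ and let $k$ be a positive integer. For $q\in Z$ close to $p$, the points dividing $[p,q]$ into $k$ equal parts lie within $\|q-p\|/k$ of $Z$. Summing along the resulting chain gives $\|\psi(q)-\psi(p)\|\le9C\|q-p\|^2/k$. Since $k$ is arbitrary, (i) applies to the set of density points.

The other points of $Z$ form a null set. They can be covered by balls of radii $\delta_i\le1$ with $\sum\delta_i^d$ arbitrarily small, and their image has outer measure $O(\sum\delta_i^{2\kappa})=O(\sum\delta_i^d)$. □

**Proposition 3 (Large Defects Are Exceptional)**
*Let $n\le2r$. For almost every $t$ and every $x\in D_t$, the points of defect at most one are dense in $\Sigma_t(x)$.*

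*Proof* Suppose the conclusion fails for $t$ and $x$. Then the defect is at least two on a ball $O$ in the relative interior of $\Sigma_t(x)$. We show that such $t$ form a null set.

*Step 1: reduction to equations.* Each $\eta_i$ is either positive on $O$ or zero on $\Sigma_t(x)$. Delete the constraints of the second kind, together with their multipliers and their entries in $t$. There are finitely many ways to do so, and it suffices to confine the remaining entries of $t$ to a null set. We keep the notation $z,t,N,L$.

Write $z=(y,\pi)$ with $\pi=(\lambda,\eta)$, and regard $O$ as a set of points $p=(x,z)$. The map $G:=\nabla_zL:\mathbb R^{n+N}\to\mathbb R^N$ is of class $C^{r-1}$. It is constant on $O$, where it equals $t$ up to the sign of the $\pi$-block. Since $\Sigma_t(x)$ is a product, $E=E_y\times E_\pi$.

Let $C_p:=\{e:e^\top DG(p)=0\}$. The matrix $\partial_zG$ is symmetric and annihilates $E$ at points of $O$. So the assumption on the defect says that

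$$\dim(E\cap C_p)\ge2\qquad\text{for }p\in O.\tag{11}$$

Shrink $O$ so that $\kappa:=\dim C_p\ge2$ is constant on $O$, and so that a fixed group $G'$ of $N-\kappa$ components of $G$ has independent gradients there. Let $G''$ be the other components, and split vectors as $e=(e',e'')$ accordingly. The map $e\mapsto e''$ is an isomorphism from $C_p$ onto $\mathbb R^\kappa$.

Let $\nu:=\dim E\ge2$, and choose a group $\omega$ of $\nu$ coordinates of $z$ that parametrize $E$. Since $DG$ vanishes on $\{0\}\times E$, the map $H=(\omega,G')$ is a submersion at points of $O$. Where $H$ is a submersion, its level sets are $C^{r-1}$ manifolds of dimension

$$d=n+\kappa-\nu .$$

At $p\in O$, the restriction of $G''$ to the level set through $p$ has zero differential, because the rows of $DG'(p)$ span those of $DG''(p)$.

The ball $O$ contains a point where $\omega$ is rational. Fix $\nu$, $\kappa$, the two groups of indices and this rational value, which are countably many choices. Let $Z$ be the set of all points with this value of $\omega$ that are centers of a closed ball $O$ as above. That is, $O$ is parallel to some $E=E_y\times E_\pi$ parametrized by $\omega$, and on $O$ we have $\eta>0$, $G$ constant, $\dim C_p=\kappa$, $H$ a submersion, and (11).

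These conditions on the center, the subspace and the radius are locally closed. So $Z$ and $G(Z)$ are $\sigma$-compact. By Fubini's theorem, it remains to show that $G''(Z\cap\mathcal M)$ is null in $\mathbb R^\kappa$ for each level manifold $\mathcal M$. We apply Lemma 3 in charts of $\mathcal M$, and we write $\delta=\|q-p\|$.

*Step 2: a smoother majorant.* For $q=(x,y,\pi)$ and $e=(e_y,e_\pi)$, define the $C^r$ function

$$\Theta(q,e):=L(x,y+e_y,\pi)-L(x,y,\pi-e_\pi).$$

Since $L$ is convex in $y$ and affine in $\pi$, we have $\Theta(q,e)\ge e^\top G(q)$ whenever $\eta\ge0$. If $p\in Z$ and $e\in E\cap C_p$ is short enough, then

$$\Theta(p,e)=e^\top G(p),\qquad\nabla_e\Theta(p,e)=G(p),\qquad\nabla_q\Theta(p,e)=0.\tag{12}$$

The first two identities hold because the segment from $p$ to $p+(0,e_y,0)$ lies in $O$. For the third, $\Theta(\cdot,e)-e^\top G$ has a local minimum at $p$, and $e^\top DG(p)=0$.

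*Step 3: the case $r=2$.* For $p$ and $e$ as in (12),

$$e^\top\big(G(q)-G(p)\big)\le\Theta(q,e)-\Theta(p,e)=O(\delta^2),$$

and the same holds for $-e$. For $q\in\mathcal M$, the vector $G''(q)-G''(p)$ is therefore $O(\delta^2)$ in two independent directions, and it is $o(\delta)$ in norm.

Since $n\le4$, we have $d\le\kappa+2$. If $\kappa=2$, Lemma 3(ii) applies. If $\kappa\ge3$, the image of a ball of radius $\delta$ has measure $O(\delta^4)\,o(\delta^{\kappa-2})=o(\delta^d)$, and Lemma 3(i) applies.

*Step 4: the case $r\ge3$, $\kappa=2$.* Now $C_p\subset E$ by (11). Let $\iota_1,\iota_2$ be the unit vectors of $\mathbb R^2$. The space $C_p$ has the basis $(e',e'')=(a_j(p),\iota_j)$, $j=1,2$, where

$$a_j=-(DG'\,DG'^\top)^{-1}DG'\,\nabla G''_j .$$

The maps $a_j$ are $C^1$ because $r\ge3$. Let $\tau'$ be the value of $G'$ on $\mathcal M$. For rational $\sigma>0$, consider the $C^r$ functions

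$$\Psi_j(q,a_1,a_2):=\sigma^{-1}\Theta\big(q,\sigma(a_j,\iota_j)\big)-a_j^\top\tau' ,\qquad j=1,2 .$$

Let $Z_\sigma$ consist of those $p\in Z\cap\mathcal M$ for which (12) holds with both vectors $\sigma(a_j(p),\iota_j)$. The sets $Z_\sigma$ cover $Z\cap\mathcal M$.

For $p\in Z_\sigma$, (12) shows that $\Psi_j=G''_j(p)$ and $\nabla\Psi_j=0$ at the lifted point $(p,a_1(p),a_2(p))$. Apply Morse's decomposition to the lifted set. Since the lift is locally Lipschitz, $Z_\sigma$ splits into countably many pieces on which $G''(q)-G''(p)=o(\delta^r)$. As $d\le n\le2r$, Lemma 3(i) applies.

*Step 5: the case $r\ge3$, $\kappa\ge3$.* Morse's decomposition on $\mathcal M$ gives pieces on which $G''(q)-G''(p)=o(\delta^{r-1})$. So Lemma 3(i) applies when $d\le\kappa(r-1)$, that is, when $n-\nu\le\kappa(r-2)$. Since $n-\nu\le2r-2$, this covers every case except

$$r=3,\quad n=6,\quad\nu=2,\quad\kappa=3,\quad d=7 .$$

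*Step 6: the remaining case.* Here $E\subset C_p$ on $O$, by (11). The Hessian at $p\in O$ of the restriction of $G''$ to the level set through $p$ vanishes exactly when

$$e^\top D^2G(p)[v,v]=0\qquad\text{for all }e\in C_p,\ v\in\ker DH(p).\tag{13}$$

This condition is closed in $O$. When shrinking $O$ in Step 1, we may therefore arrange that it holds everywhere on $O$ or nowhere on $O$. We include this alternative among the countably many choices that define $Z$.

Suppose (13) fails at $p$. In a chart of $\mathcal M$, some first partial derivative of $G''$ then has a nonzero gradient at $p$. Near $p$, the set $Z\cap\mathcal M$ thus lies in a $C^1$ manifold of dimension $6=2\kappa$. Taylor's formula gives $G''(q)-G''(p)=O(\delta^2)$, and Lemma 3(ii) applies.

Suppose instead that (13) holds on $O$. Then $G''(q)-G''(p)=o(\delta^2)$ for $q\in\mathcal M$. We improve this bound along $E$, which has a basis of vectors $e$ of the form $(e_y,0)$ or $(0,e_\pi)$. For such an $e$, put

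$$p_\sigma=p+\sigma(0,e),\qquad\Delta=q-p,\qquad h(\sigma)=L(p_\sigma+\Delta)-L(p_\sigma).$$

The function $h$ is convex, because $L(p_\sigma)$ is affine in $\sigma$, and $h'(0)=e^\top(G(q)-G(p))$. Uniformly for small $\sigma$,

$$h(\sigma)=\nabla L(p_\sigma)^\top\Delta+\tfrac12\nabla^2L(p_\sigma)[\Delta,\Delta]+O(\delta^3).$$

The first term does not depend on $\sigma$, since $e\in C_{p_\sigma}$. The derivative in $\sigma$ of the second term is $\frac12e^\top D^2G(p_\sigma)[\Delta,\Delta]$. As $H$ is a $C^2$ submersion and $H(q)=H(p)$, the vector $\Delta$ lies within $O(\delta^2+|\sigma|\delta)$ of $\ker DH(p_\sigma)$. By (13), that derivative is $O(\delta^3+|\sigma|\delta^2)$. Hence

$$h(\sigma)-h(0)=O(\delta^3+\sigma^2\delta^2).$$

Taking $\sigma=\pm\sqrt\delta$ and using convexity gives $h'(0)=O(\delta^{5/2})$. This holds in two independent directions, so the image under $G''$ of a ball of radius $\delta$ in $\mathcal M$ has measure $O(\delta^5)\,o(\delta^2)=o(\delta^7)$. Lemma 3(i) completes the proof. □

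## 5 Arbitrary approximations and the threshold for stability

Essential solutions survive errors in the data, whatever the size of those errors relative to $\varepsilon$.

**Lemma 4 (Essential Solutions Are Stable)**
*Let $(\bar x,\bar z)$ be essential. For every data approximation and every sequence $0\le\varepsilon_k\to0$, there are $(x_k,z_k)\to(\bar x,\bar z)$ such that, for large $k$, the point $z_k$ solves (4) for the $k$-th data, with $x=x_k$ and $\varepsilon=\varepsilon_k$.*

*Proof* Take $U$ from Lemma 1. If all $\varepsilon_k$ are positive, the smoothed solution mappings of the approximate problems form a continuous approximation on the interior of $U$, and the claim follows.

If $\varepsilon_k=0$, replace it by a number in $(0,1/k)$ so small that the graph over $U$ of the $k$-th smoothed mapping lies within $1/k$ of the graph of the $k$-th exact mapping. This is possible by Lemma 1 and compactness. The first case then applies. □

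**Theorem 2 (The Threshold $n=2r$)**
*Let $r\ge2$ be an integer.*

*(i) Suppose $n\le2r$ and the data are $C^r$. Then, for almost every $t$, all points $(\bar x,\bar z)$ with $\bar x\in D_t$ and $\bar z\in\Sigma_t(\bar x)$ are essential.*

*(ii) Suppose $n>2r$. There is a $C^r$ map $F:\mathbb R^n\to\mathbb R^2$ such that the linear program*

$$\min\ F(x)^\top y\quad\text{s.t.}\quad-1\le y_i\le1,\ \ i=1,2,\tag{14}$$

*perturbed as in (3), has the following properties for every $t$ in a nonempty open set.*

- *$D_t=\mathbb R^n$, and $0\in\Sigma_t(\bar x)$ for some $\bar x\in[0,1]^n$.*
- *There are $C^\infty$ costs converging to $F$ in the $C^r$ norm for which every solution, at every parameter, satisfies $\|y\|\ge1/2$.*

*In particular, $(\bar x,0)$ is not essential.*

*Proof* (i) By Propositions 1 and 3 and Lemma 2, for almost every $t$ the essential points are dense in each $\Sigma_t(\bar x)$. They also form a relatively closed set.

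(ii) Put $K=4^{r+1}$ and $B=2(2K)^r$. Then $B^2=K^{2r+1}\le K^n$. Divide $[0,1]^n$ into $K^n$ equal cells, and assign a different cell to each $a\in\{0,\dots,B-1\}^2$. Let $\sigma_a$ be the homothety of ratio $1/(2K)$ that maps $[0,1]^n$ onto a cube concentric with that cell.

Choose $C^\infty$ functions $\chi_a$ with values in $[0,1]$, supported in the interior of the cell of $a$ and equal to one on $\sigma_a([0,1]^n)$. The range of $\chi:=\sum_a\chi_a\,a$ is a finite union of segments. Define

$$F_k:=\sum_{i=0}^{k-1}B^{-i-1}\sum_{a_1,\dots,a_i}\chi\circ(\sigma_{a_1}\circ\dots\circ\sigma_{a_i})^{-1}.$$

The terms of each inner sum have disjoint supports. So the $i$-th summand has $C^r$ norm $O(B^{-i}(2K)^{ri})=O(2^{-i})$, and $F_k$ converges in $C^r$ to a map $F$.

On the cube $\sigma_{a_1}\circ\dots\circ\sigma_{a_k}([0,1]^n)$, the map $F_k$ equals the constant $\sum_{i\le k}a_iB^{-i}$. This has two consequences. First, expansion in base $B$ shows that $F([0,1]^n)\supset[0,1]^2$. Second, $F_{k+1}$ differs from $F_k$ only on these cubes, so by induction the range of each $F_k$ lies in a finite union of segments.

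Let $c\in(0,1)^2$ and $\|u\|_\infty<1/2$. The feasible set of the perturbed problem (14) is a box whose interior contains $[-1/2,1/2]^2$, so $D_t=\mathbb R^n$. At a point $\bar x\in[0,1]^n$ with $F(\bar x)=c$ the cost vanishes, and $0\in\Sigma_t(\bar x)$.

Choose vectors $d_k\to0$ such that $c$ is not in the range of $F_k+d_k$. The cost vector $F_k(x)+d_k-c$ never vanishes. So all solutions of the $k$-th problem lie on the boundary of the box, where $\|y\|\ge1/2$. By Lemma 4, $(\bar x,0)$ is not essential. □

Theorem 1 still applies to (14). For almost every $t$, the scheme of [BSS21] with exact data recovers all its solutions, including those that an arbitrarily small error in the data removes.

## 6 Smoothing two-stage stochastic programs and bilevel problems

In (1), let $v_j$ be the value function of a problem of the form (3), with Lagrangian $L_j$, perturbation $t_j$ and penalized value $w_j^\varepsilon$. Minimizing the sum of the $J$ objectives under all the constraints is again a problem of the form (3), with $t=(t_1,\dots,t_J)$ and $z=(z_1,\dots,z_J)$. Its system (4) splits by scenarios. In the next theorem, regularity, $D_t$ and $\Sigma_t$ refer to this aggregated problem.

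Put $f_0^\varepsilon(x):=\mathcal R(x,w_1^\varepsilon(x),\dots,w_J^\varepsilon(x))$. With the derivatives of $\mathcal R$ evaluated at $(x,v_1(x),\dots,v_J(x))$, define

$$\gamma(x,z):=\nabla_x\mathcal R+\sum_{j=1}^J\frac{\partial\mathcal R}{\partial v_j}\,\nabla_xL_j(x,z_j),\qquad\mathcal G(x):=\{\gamma(x,z):z\in\Sigma_t(x)\}.$$

**Theorem 3 (Gradient Consistency at Every Parameter)**
*Let $\mathcal R$ be $C^1$, and let $t$ be regular for $\mathbb R^n$, as almost every $t$ is. Then at every $\bar x\in D_t$,*

$$\limsup_{\varepsilon\searrow0,\ x\to\bar x}\nabla f_0^\varepsilon(x)=\mathcal G(\bar x)\qquad\text{and}\qquad\partial_Cf_0(\bar x)=\operatorname{conv}\mathcal G(\bar x).$$

*In particular, let $X$ be closed and convex. If $\varepsilon_k\searrow0$, $x_k\to\bar x\in D_t$ in $X$, and $\operatorname{dist}(-\nabla f_0^{\varepsilon_k}(x_k),N_X(x_k))\to0$, then*

$$0\in\partial_Cf_0(\bar x)+N_X(\bar x).$$

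*Proof* The first equality follows from (5), (8), Lemma 1 and Theorem 1.

Given $\delta>0$, the gradient $\nabla f_0^\varepsilon(x)$ lies within $\delta$ of $\mathcal G(\bar x)$ for all $(\varepsilon,x)$ near $(0,\bar x)$. Applying the mean value theorem and letting $\varepsilon\searrow0$ gives, for $x,x'$ near $\bar x$,

$$f_0(x')-f_0(x)\le\max_{\xi\in\mathcal G(\bar x)}\xi^\top(x'-x)+\delta\|x'-x\| .$$

So $f_0$ is locally Lipschitz, and $\partial_Cf_0\subset\operatorname{conv}\mathcal G$ on $D_t$.

For the converse inclusion, let $\bar z$ be an exposed point of $\Sigma_t(\bar x)$ and take $x_k$ from Proposition 2. The nonempty sets $\partial_Cf_0(x_k)\subset\operatorname{conv}\mathcal G(x_k)$ shrink to $\gamma(\bar x,\bar z)$. Hence $\gamma(\bar x,\bar z)\in\partial_Cf_0(\bar x)$. Exposed points are dense among extreme points [Roc70, Theorem 18.6], so the same holds for every extreme point $\bar z$.

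It remains to show that $\gamma(\bar x,\cdot)$ is affine in each primal and each dual factor of $\Sigma_t(\bar x)$ separately. Each of its values is then a convex combination of its values at extreme points.

For the dual factors this is clear. For a primal factor, fix a multiplier $\pi$ and two solutions $y,y'$ of scenario $j$ at $\bar x$, and let $\alpha\in[0,1]$. The function

$$x\mapsto\alpha L_j(x,y,\pi)+(1-\alpha)L_j(x,y',\pi)-L_j\big(x,\alpha y+(1-\alpha)y',\pi\big)$$

is nonnegative by convexity. It vanishes at $\bar x$, because $\nabla_yL_j(\bar x,\cdot,\pi)$ is constant on the solution set. So its gradient vanishes at $\bar x$, which is the required identity.

The last assertion of the theorem follows because the gradients are bounded and $N_X$ has a closed graph. □

As in [BSS21, Lemma 3(iv)], the consistency statement concerns the penalized values $w^\varepsilon$. We make no such claim for the upper smoothing $f(x,y^\varepsilon(x))$.

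*Remark 2* In sampled problems the perturbation may already be present in the data. Consider the recourse

$$\min\{(q(x)-c)^\top y:\ Wy=h(x)+\beta,\ y\ge u\}.$$

Here $\Sigma_{t+(0,Wa,a)}(x)=\Sigma_t(x)+(a,0,0)$ for every $a$, with unchanged slacks. Regularity is therefore invariant under these translations of $t$. By Fubini's theorem, $(c,\beta,0)$ is regular for almost every $(c,\beta)$. So if the constant parts of the scenario costs and right-hand sides have a joint density, Theorem 3 applies with probability one to the sampled problem itself, with the usual bounds $y\ge0$.

**Corollary 1 (Optimistic Bilevel Problems)**
*Consider (2) with $S=S_t$, a nonempty compact set $X$, and any continuous $\varphi$.*

*(i) Let $t$ be regular for $X$, with $X\subset D_t$. As $\varepsilon\searrow0$, the minimum of $\varphi(x,y_t^\varepsilon(x))$ over $X$ tends to the optimal value of (2), and cluster points of minimizing pairs $(x,y_t^\varepsilon(x))$ solve (2). Every strict local minimizer of (2) is a limit of locally minimizing pairs of the smoothed problems.*

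*(ii) Let $X$ be a polytope and $n\le2r$. For almost every $t$ with $X\subset D_t$, the optimal value of (2) is continuous along every data approximation.*

*(iii) For every $n>2r$ there is an instance with $C^r$ data and $X=[0,1]^n$ for which this continuity fails for all $t$ in a nonempty open set.*

*Proof* (i) By Theorem 1, Lemma 1 and compactness, the graphs of $y_t^\varepsilon$ over $X$ converge in the Hausdorff distance to the feasible set of (2). This proves the statements on global minima.

Given a strict local minimizer, minimize $\varphi$ over the part of the smoothed graph that lies in a small closed ball around it. The minimizers converge to the center, so they are eventually interior to the ball. By continuity of $y_t^\varepsilon$, they are local minimizers of the smoothed problem.

(ii) Apply Theorem 2(i) and Lemma 4 to the restriction of the data to the affine hull of each face of $X$ of positive dimension. At a vertex $\bar x$, Proposition 2 for the set $\{\bar x\}$ shows that $\Sigma_t(\bar x)$ is a singleton for almost every $t$, and Lemma 1 applies.

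Thus every feasible point of (2) is a limit of feasible points of the approximate problems. Conversely, by Lemma 1 the approximate feasible sets are uniformly bounded, and their cluster points are feasible for (2). The optimal values therefore converge.

(iii) Take problem (14) and $\varphi(x,y)=\|y\|^2$. The optimal value is $0$, while it is at least $1/4$ for each of the approximate problems in Theorem 2(ii). □
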